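\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Jagtap and Zamani on the probabilistic closeness of a retarded jump-diffusion system to its finite abstraction, after two corrections to its statement. As in their work, the noise-free system is incrementally input-to-state stable, and a smooth incremental Lyapunov function satisfies a Razumikhin condition in the mean and a bound on its noise terms. The corrections are that errors measured in $q$th powers are added through their $q$th roots, and that the Razumikhin condition is also required for random input values. First, we obtain both probability bounds of the theorem, with their original constants, from one martingale and Jensen's inequality. Then, a one-step estimate transfers them to the abstraction. Finally, examples show that the theorem is false if either correction is omitted.
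\end{abstract}

\title[A Short Proof of a Corrected Closeness Theorem]{A Short Proof of a Corrected Closeness Theorem for Symbolic Models of Retarded Jump-Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
A symbolic model replaces a control system by a finite one, on which controllers can be computed by algorithms on automata. Its usefulness rests on a theorem saying that the runs of the two systems stay close. Under incremental stability, such theorems were obtained by quantizing the state space for ordinary \cite{PGT08}, delayed \cite{PPDT10}, and stochastic systems \cite{ZMMAL14}. A different construction uses finite input words as states. It was introduced in \cite{CGG13} and extended to infinite dimensional systems in \cite{Gir14} and to stochastic ones in \cite{ZTA17}.

Jagtap and Zamani \cite{JZ20} apply this construction to systems with delays, diffusion, and jumps. Their main result, \cite[Theorem 4.7]{JZ20}, bounds the probability that the sampled solution strays from a run of the abstraction within a finite horizon. Their proof, the only one we know, passes through the noise-free system and an intermediate abstraction, composes two approximate bisimulation relations, and then invokes an inequality of Kushner \cite[Theorem 1, p.~79]{Kus67}.

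Two steps of that proof are not justified. It applies the triangle inequality to $\|\cdot\|^q$ with $q>1$ allowed. Moreover, Kushner's inequality needs a drift condition at every state, whereas the hypothesis is a Razumikhin condition in the mean, in the sense of \cite{Mao96,HM09}, which applies only when the past is on average not much larger than the present. Other treatments of stochastic delay systems use Krasovskii functionals \cite{PRS22,AANL26} or stochastic Gronwall inequalities \cite{MS19,Gei21}. We are not aware of an earlier derivation of Kushner's bounds from a Razumikhin condition.

This paper makes two contributions. The first is a short proof of the theorem (Theorem~\ref{thm:main}), with the same abstraction and the same probability bounds, which uses no tool beyond It\^o's formula and Jensen's inequality. The idea is to apply the Razumikhin condition just once, to a weighted time average of the whole trajectory. This gives both bounds at the same time. Kushner's theorem, the intermediate abstraction, and the composition of relations are not needed. We keep the hypotheses of \cite{JZ20}, including the incremental stability of the noise-free system, and read them as explained in Remark~\ref{rem:compare}. The statement is corrected in two places:
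\begin{enumerate}
\item[(C1)] sums of errors $a+b$ become $(a^{1/q}+b^{1/q})^q$;
\item[(C2)] the input value in the Razumikhin condition may be random.
\end{enumerate}
Correction (C1) changes nothing for $q=1$. Correction (C2) changes nothing for the Lyapunov functions that \cite{JZ20} provides for systems with discrete delays, including those given by its matrix inequality.

The second contribution is to show, in Section~\ref{sec:ex}, that the theorem fails without (C1) and also fails without (C2). In particular, the uncorrected statement cannot be proved. That section plays no part in the proof.

\section{Retarded Jump-Diffusion Systems}
\subsection{Notations}
We work on a filtered probability space satisfying the usual conditions. It carries a Brownian motion $W$ and Poisson processes $P=(P^1,\ldots,P^{\tilde r})$ with rates $\lambda_1,\ldots,\lambda_{\tilde r}$, all independent. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, $e_i$ is the $i$th unit vector, and $a\wedge b=\min\{a,b\}$. For a fixed $\tau\geq0$, let $\D$ be the space of c\`adl\`ag maps $[-\tau,0]\to\R^n$, with the $\sigma$-algebra generated by the evaluations. We write $\|\cdot\|$ for the Euclidean norm and for the supremum norm on $\D$. For a fixed $q\geq1$, put
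\[
a\oplus b:=(a^{1/q}+b^{1/q})^q,\qquad a,b\geq0 .
\]
This operation is associative and strictly increasing in each argument, and the triangle inequality reads $\|x+y\|^q\leq\|x\|^q\oplus\|y\|^q$.

The input set $\U\subset\R^m$ is a finite union of compact boxes, whose shortest side is $span(\U)>0$. For $0<\eta\leq span(\U)$, let $[\U]_\eta:=\U\cap\frac{\eta}{\sqrt m}\mathbb Z^m$. Rounding each coordinate inside a box containing $u\in\U$ gives a point $[u]\in[\U]_\eta$ with $\|u-[u]\|\leq\eta$. We take $[u]=u$ on $[\U]_\eta$, and we round words letter by letter.

\subsection{The Systems and Their Generators}
\begin{definition}
A \emph{retarded jump-diffusion system} (RJDS) $\Sigma$ is an equation
\begin{equation}\label{eq:sde}
\mathrm d\xi(t)=f(\xi_t,\upsilon(t))\dd t+g(\xi_t)\dd W_t+r(\xi_{t-})\dd P_t,\qquad \xi_0=\zeta\in\D,
\end{equation}
where $f$ on $\D\times\U$ and $g,r$ on $\D$ are measurable and globally Lipschitz, and the input $\upsilon:[0,\infty)\to\U$ is measurable. Here $\xi_t(\theta)=\xi(t+\theta)$, and $\xi_{t-}$ is the same segment with its last value replaced by $\xi(t-)$. Setting $g=0$ and $r=0$ gives the \emph{noise-free system} $\ol\Sigma$.
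\end{definition}

The solutions of $\Sigma$ and $\ol\Sigma$ are denoted by $\xi_{\zeta,\upsilon}$ and $\ol\xi_{\zeta,\upsilon}$. We take $\zeta$ nonrandom, which amounts to conditioning on it as in \cite{JZ20}. For $V\in C^2(\R^n\times\R^n)$, the generator of two solutions driven by the same noise is
\begin{align*}
\LL V(\phi,\hat\phi,u,\hat u):={}&\partial_xV\,f(\phi,u)+\partial_{\hat x}V\,f(\hat\phi,\hat u)
+\frac12\mathsf{Tr}\bigg(\begin{bmatrix}g(\phi)\\ g(\hat\phi)\end{bmatrix}\begin{bmatrix}g(\phi)\\ g(\hat\phi)\end{bmatrix}^{T}\nabla^2V\bigg)\\
&+\sum_{i}\lambda_i\Big(V\big(\phi(0)+r(\phi)e_i,\ \hat\phi(0)+r(\hat\phi)e_i\big)-V\Big),
\end{align*}
where omitted arguments are $(\phi(0),\hat\phi(0))$. Let $\LL_0V$ be the same expression with $g(\hat\phi)$ and $r(\hat\phi)$ replaced by zero. It is the generator of the pair $(\xi,\ol\xi)$.

\subsection{Incremental Stability Assumptions}
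\begin{assumption}\label{ass}
There exist $V\in C^2(\R^n\times\R^n)$, constants $\kappa>0$ and $\alpha\geq0$, and functions $\ul\alpha,\gamma\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ with the following properties.
\begin{enumerate}
\item[(A1)] $V(x,x)=0$ and $V(x,\hat x)\geq\ul\alpha(\|x-\hat x\|^q)$ for all $x,\hat x$.
\item[(A2)] If a bounded random triple $(\phi,\hat\phi,u)$ in $\D\times\D\times\U$, defined on any probability space, satisfies
\[
\EE\, V(\phi(\theta),\hat\phi(\theta))\leq\EE\, V(\phi(0),\hat\phi(0))\quad\text{for all }\theta\in[-\tau,0],
\]
then $\EE\,\LL V(\phi,\hat\phi,u,u)\leq-\kappa\,\EE\, V(\phi(0),\hat\phi(0))$.
\item[(A3)] $\LL_0V\leq\LL V+\alpha$.
\item[(A4)] For all $t\geq0$, all initial conditions, and all inputs,
\[
\|\ol\xi_{\zeta,\upsilon}(t)-\ol\xi_{\hat\zeta,\hat\upsilon}(t)\|^q\leq\beta(\|\zeta-\hat\zeta\|^q,t)+\gamma(\|\upsilon-\hat\upsilon\|_\infty).
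\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:compare}
We compare these conditions with those of \cite{JZ20}, which we read on $\D$ because solutions jump. Condition (A1) follows from Definition 2.3(ii) there. Condition (A4) is the hypothesis of Lemma 2.9 there, through which $\beta$ and $\gamma$ enter the theorem. Condition (A3) is Assumption 4.6(ii). The latter involves the Hessian at all points, so we take $V$ to be $C^2$ on the diagonal too (see Remark~\ref{rem:standing}). Its first term is printed with $g(\zeta)g^T(\hat\zeta)$ but used with $g(\zeta)g^T(\zeta)$, and we follow the use.

Definition 2.3(iii) and Assumption 4.6(i) of \cite{JZ20} require, for nonrandom $u,\hat u$, that
\begin{equation}\label{eq:JZ}
\EE\,\LL V(\phi,\hat\phi,u,\hat u)\leq-\EE\,\omega(\phi(0),\hat\phi(0))+\varphi(\|u-\hat u\|)
\end{equation}
whenever $\EE\, V(\phi(\theta),\hat\phi(\theta))\leq\EE\,\tilde q(\phi(0),\hat\phi(0))$ for all $\theta$. Here $\varphi\in\mathcal K_\infty$, $\omega\geq\kappa V$, and $\tilde q\geq V$, with growth conditions that we do not need. Since every law on $\D\times\D$ can be realized as a function of a Brownian path on $[0,1]$, this gives (A2) for nonrandom $u$. Allowing $u$ to be random is correction (C2). It is automatic in each of the following cases:
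\begin{itemize}
\item $\tau=0$, since the inequality in (A2) then holds pointwise;
\item $\LL V(\phi,\hat\phi,u,u)$ does not depend on $u$, for instance when the input is additive and $V$ is a function of $x-\hat x$;
\item for some constants $\kappa_i\geq0$ and delays $\tau_i\in[0,\tau]$, one has pointwise
\[
\LL V(\phi,\hat\phi,u,u)\leq-\kappa V+\sum_i\kappa_i\big(V(\phi(-\tau_i),\hat\phi(-\tau_i))-V\big).
\]
\end{itemize}
The last case covers Definition 2.4 of \cite{JZ20} under Assumption 4.6(i), and hence the matrix inequality of Lemma 2.7 there. With all $\kappa_i=0$, it is the inequality that the proof in \cite{JZ20} uses.
\end{remark}

\subsection{A Maximal Inequality}
The next lemma contains all the probability in the proof. The premise of (A2) may fail at any given time, but it holds for a suitable time average because $\xi$ and $\ol\xi$ have the same initial segment. Without delay the bound is Kushner's \cite{Kus67}. The martingale $M$ below is a standard one \cite[Chapter 4]{EK86}, and shifting the integral of a delayed term is the device behind Krasovskii functionals.

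\begin{lemma}\label{lem:max}
Assume \textup{(A1)--(A3)}, and let $\xi=\xi_{\zeta,\upsilon}$ and $\ol\xi=\ol\xi_{\zeta,\upsilon}$. For $a,T>0$ and $c=\max\{a,\alpha/\kappa\}$,
\[
p:=\PP\big\{V(\xi(t),\ol\xi(t))\geq a\text{ for some }t\in[0,T]\big\}\leq\frac ca\big(1-\e^{-\alpha T/c}\big).
\]
\end{lemma}

\begin{proof}
By continuity, it suffices to prove the bound for every $c>\max\{a,\alpha/\kappa\}$. Let $S:=T\wedge\inf\{t\geq0\mid V(\xi(t),\ol\xi(t))\geq a\}$, and for $-\tau\leq t\leq S$ put
\[
v(t):=V(\xi(t),\ol\xi(t))\wedge a,\qquad y(t):=1-v(t)/c .
\]
Then $0<1-a/c\leq y\leq1$, and $y=1$ on $[-\tau,0]$. Since $v(S)=a$ on the event defining $p$, we have $\EE\,y(S)\leq1-pa/c$. So it is enough to show that $\EE\,y(S)\geq\e^{-\alpha T/c}$.

By (A1), $\xi$ is bounded by a constant before $S$. By It\^o's formula, $v(t\wedge S)-\int_0^{t\wedge S}\ell\dd s$ is a martingale, where the bounded process $\ell(t)$ is $\LL_0V(\xi_t,\ol\xi_t,\upsilon(t),\upsilon(t))$ with the values of $V$ after a jump truncated at $a$. Thus $\ell\leq\LL V+\alpha$ by (A3). By the product rule,
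\[
M:=wy,\qquad\text{where}\quad w(t):=\exp\int_0^t\frac{\ell}{cy}\dd s,
\]
is a bounded positive martingale when stopped at $S$, and $M(0)=1$. For a bounded progressively measurable $F$, write $\langle F\rangle:=\EE\int_0^SwF\dd t$. The martingale property gives
\begin{equation}\label{eq:tilt}
\langle yF\rangle=\EE\Big[M(S)\int_0^SF\dd t\Big].
\end{equation}

Fix $\theta\in[-\tau,0]$ and let $y_\theta(t):=y(t+\theta)$. Using $s-1\geq\log s$, then \eqref{eq:tilt} and the fact that $\log y=0$ on $[-\tau,0]$, we get
\[
\langle y_\theta-y\rangle\geq\big\langle y\,(\log y_\theta-\log y)\big\rangle=-\EE\Big[M(S)\int_{S+\theta}^S\log y\dd t\Big]\geq0 .
\]
That is, $\langle v(\cdot+\theta)\rangle\leq\langle v\rangle$. This is the premise of (A2) for the triple $(\xi_t,\ol\xi_t,\upsilon(t))$ under the probability measure proportional to $w(t)\mathbf 1_{\{t<S\}}\dd t\dd\PP$. Therefore, by (A2), $\kappa\geq\alpha/c$, and \eqref{eq:tilt} with $F=1$,
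\[
\langle\ell\rangle\leq\langle\alpha-\kappa v\rangle\leq\alpha\langle y\rangle\leq\alpha T .
\]
By \eqref{eq:tilt} again, $\EE[M(S)\log w(S)]=\langle\ell\rangle/c\leq\alpha T/c$. Jensen's inequality for the probability measure $M(S)\dd\PP$ now gives
\[
\EE\,y(S)=\EE\big[M(S)\,\e^{-\log w(S)}\big]\geq\e^{-\alpha T/c}.\qedhere
\]
\end{proof}

\section{Symbolic Models for RJDS}
\subsection{Finite Abstractions}
Fix a sampling time $h>0$, a length $N\in\N$, a source state $\zeta_s\in\D$, and $0<\eta\leq span(\U)$. A word over $\U$ is identified with the input that holds each letter for time $h$. An \emph{output-run of $\Sigma$} from $\zeta$ is the sequence $(\xi_{\zeta,\upsilon}(kh))_{k\geq0}$ for an infinite word $\upsilon$.

Let $\Phi(\phi,x)\in\D$ be the segment that $\ol\Sigma$ reaches from $\phi$ at the end of the finite word $x$. For $x=(u_1,\ldots,u_N)\in\U^N$ and $u\in\U$, put
\[
H(x):=\Phi(\zeta_s,x),\qquad x\cdot u:=(u_2,\ldots,u_N,u).
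\]
The \emph{finite abstraction} of \cite{JZ20} has the state set $[\U]_\eta^N$, all of whose elements are initial, the transitions $x\to x\cdot u$ for $u\in[\U]_\eta$, and the output map $H$. A sequence of transitions $x_0\to x_1\to\cdots$ has the \emph{output-run} $Y(k):=H(x_k)(0)$.

As in \cite{JZ20}, let
\[
\tilde\beta(s,t):=\e^{-(t-\tau)}s+\beta(s,\max\{0,t-\tau\}),\qquad \mathcal Z:=\sup_{u\in\U}\|\Phi(\zeta_s,u)-\zeta_s\|^q .
\]
We require the precision $\varepsilon>0$ to satisfy
\begin{equation}\label{eq:prec}
\tilde\beta(\varepsilon,h)\oplus\tilde\beta(\mathcal Z,Nh)\leq\varepsilon .
\end{equation}
This holds for all large $N$ as soon as $\tilde\beta(\varepsilon,h)<\varepsilon$. We say that $\phi\in\D$ \emph{matches} $x\in\U^N$ if $\|\phi-H(x)\|^q\leq\varepsilon$. The admissible initial conditions are those that match some word, as in \cite[Theorem 4.2]{JZ20}. The following lemma is the shift argument of \cite{CGG13,Gir14}, which is also used in \cite{JZ20}.

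\begin{lemma}\label{lem:step}
Assume \textup{(A4)} and \eqref{eq:prec}. If $\phi$ matches $x$, then $\|\phi-H([x])\|^q\leq\varepsilon\oplus\gamma(\eta)$, and $\Phi(\phi,u)$ matches $x\cdot u$ for every $u\in\U$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:prec} forces $\e^{-(h-\tau)}\leq1$, so $h\geq\tau$. Hence, for words $z,\hat z$ of length $k\geq1$, we may apply (A4) on all of $[kh-\tau,kh]$:
\[
\|\Phi(\phi,z)-\Phi(\hat\phi,\hat z)\|^q\leq\tilde\beta(\|\phi-\hat\phi\|^q,kh)+\gamma(\|z-\hat z\|_\infty).
\]
In particular $\|H(x)-H([x])\|^q\leq\gamma(\eta)$, which gives the first claim. For the second, let $x=(u_1,\ldots,u_N)$ and $\phi':=\Phi(H(x),u)=\Phi(\Phi(\zeta_s,u_1),x\cdot u)$. The two expressions for $\phi'$ give
\[
\|\Phi(\phi,u)-\phi'\|^q\leq\tilde\beta(\varepsilon,h),\qquad\|\phi'-H(x\cdot u)\|^q\leq\tilde\beta(\mathcal Z,Nh),
\]
and \eqref{eq:prec} completes the proof.
\end{proof}

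\subsection{Closeness of Output-Runs}
We can now prove \cite[Theorem 4.7]{JZ20} with the corrections (C1) and (C2).

\begin{theorem}\label{thm:main}
Let $q\geq1$, let $\Sigma$ satisfy Assumption~\ref{ass}, and let $(h,N,\zeta_s,\eta)$ and $\varepsilon$ satisfy \eqref{eq:prec}. For every output-run of $\Sigma$ from an admissible initial condition there is an output-run $Y$ of the finite abstraction, and conversely, such that for all $\epsilon>0$ and $T_d\in\N$,
\begin{multline}\label{eq:main}
\PP\Big\{\max_{0\leq k\leq T_d}\|\xi_{\zeta,\upsilon}(kh)-Y(k)\|^q\geq\epsilon\oplus\varepsilon\oplus\gamma(\eta)\Big\}\\
\leq\begin{cases}
1-\e^{-\alpha T_dh/\ul\alpha(\epsilon)}&\text{if }\ul\alpha(\epsilon)\geq\alpha/\kappa,\\[1mm]
\dfrac{\alpha}{\kappa\,\ul\alpha(\epsilon)}\big(1-\e^{-\kappa T_dh}\big)&\text{if }\ul\alpha(\epsilon)\leq\alpha/\kappa.
\end{cases}
\end{multline}
\end{theorem}

\begin{proof}
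Let $\zeta$ match $x_0$, let $\upsilon=(u_0,u_1,\ldots)$, and put $x_{k+1}:=x_k\cdot u_k$. Then $Y(k):=H([x_k])(0)$ is an output-run of the abstraction. Conversely, every output-run of the abstraction arises in this way: use its own initial state and inputs, and any $\zeta$ matching $x_0$, such as $H(x_0)$.

By Lemma~\ref{lem:step} and induction, $\|\ol\xi_{\zeta,\upsilon}(kh)-Y(k)\|^q\leq\varepsilon\oplus\gamma(\eta)$ for all $k$. So on the event in \eqref{eq:main} there is $k\leq T_d$ with $\|\xi_{\zeta,\upsilon}(kh)-\ol\xi_{\zeta,\upsilon}(kh)\|^q\geq\epsilon$, and then $V\geq\ul\alpha(\epsilon)$ at time $kh$ by (A1). Apply Lemma~\ref{lem:max} with $a=\ul\alpha(\epsilon)$ and $T=T_dh$. The two cases in \eqref{eq:main} are $c=a$ and $c=\alpha/\kappa$.
\end{proof}

\section{Two Examples}\label{sec:ex}
Both systems below satisfy all the hypotheses of \cite{JZ20}, with a smooth $V$ and with functions $\beta,\gamma$ that are valid for $\ol\Sigma$ and, in the $q$th moment, for $\Sigma$. In both, the conclusion fails for \emph{every} output-run of the abstraction.

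\subsection{Necessity of (C1)}
Let $q=2$, $\tau=0$, $\U=[0,1]$, $\zeta_s=0$, and
\[
\mathrm d\xi=\kappa(\upsilon-\xi)\dd t+\sigma\dd W .
\]
For $V=(x-\hat x)^2$ we have $\LL V\leq-\kappa V+\kappa(u-\hat u)^2$. So Assumption~\ref{ass} holds with $\ul\alpha(s)=s$, $\alpha=\sigma^2$, $\beta(s,t)=\e^{-\kappa t}s$, and $\gamma(s)=s^2$.

First, $\oplus$ cannot be replaced by $+$ in \eqref{eq:prec}. Take $\sigma=0$, $N=1$, $\e^{-h}=1/20$, and $\e^{-\kappa h}=3/4$. Then $\tilde\beta(s,h)=4s/5$ and $\mathcal Z=1/16$, so $\varepsilon=1/4$ satisfies \eqref{eq:prec} with $+$. All outputs of the abstraction lie in $[0,1/4]$, while the solution with $\zeta=0$ and $\upsilon\equiv1$ tends to $1$. The squared error therefore exceeds $1/2$ for large $k$. For $\sqrt\epsilon=\eta=1/10$, the threshold in \eqref{eq:main} is at most $0.49$ with either operation. The event thus has probability one for large $T_d$, but the bound is zero.

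Second, $\oplus$ cannot be replaced by $+$ in \eqref{eq:main}, even if \eqref{eq:prec} is kept. For small $\epsilon$, take $\varepsilon=1$, $\eta=\sqrt\epsilon$, $\kappa h=\epsilon$, and $\sigma^2h=\epsilon/10$, with $h$ and then $N$ so large that \eqref{eq:prec} holds. Let $\zeta=-1$, $\upsilon\equiv0$, and $T_d=1$. The outputs of the abstraction are nonnegative, so the event contains $\{\xi(h)\leq-\sqrt{1+2\epsilon}\}$. Since $\xi(h)$ is Gaussian with mean $-\e^{-\epsilon}$ and variance $(1-\e^{-2\epsilon})/20$, the probability of this set tends to $1/2$ as $\epsilon\to0$. The bound is at most $1/10$.

\subsection{Necessity of (C2)}
In this example the input can restore a recent state, which lets the noise make many attempts to cross the threshold. Let $q=1$, $h=10^{-2}$, $d=10^{-4}$, and $\tau=h-d$. The constants $b\geq100$ and $\rho\geq1$ will be chosen large, in this order. Let $\pi$ and $\chi$ be the projections of $\R$ onto $[0,2]$ and $[0,1]$. With $\U=[0,b]\times[0,2]$ and Poisson rates $\lambda_1=\rho$ and $\lambda_2=4$, consider $\xi=(x,z)$ given by
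\begin{align*}
\mathrm dx&=\big(-(1+b)x+(b-\upsilon_1)\pi(x)+\upsilon_1\pi(x(t-\tau))\big)\dd t+\frac{1-\chi(z)}{\rho}\dd P^1+\frac{\chi(z)}4\dd P^2,\\
\mathrm dz&=(b+2)(\upsilon_2-z)\dd t .
\end{align*}

\emph{The hypotheses.} Let $\psi(s):=\sqrt{\delta^2+s^2}-\delta$ with $\delta=10^{-3}$, and let $V$ be $\psi$ of the distance between its arguments. Write $\Delta=(\Delta_1,\Delta_2):=\phi(0)-\hat\phi(0)$, $\Delta':=\phi(-\tau)-\hat\phi(-\tau)$, and $R:=\sqrt{\delta^2+\|\Delta\|^2}$. The drift contributes to $\LL V$ at most
\[
\big(-(1+u_1)\Delta_1^2+u_1\|\Delta\|\|\Delta'\|-(b+2)\Delta_2^2\big)/R+(b+2)\|u-\hat u\| .
\]
The vectors $j_i:=(r(\phi)-r(\hat\phi))e_i$ satisfy $\sum_i\lambda_ij_i=0$. By concavity of the square root, the jumps contribute at most $\sum_i\lambda_i(2\Delta^Tj_i+\|j_i\|^2)/(2R)\leq\Delta_2^2/R$. As $\psi$ is convex and $\psi'(\|\Delta\|)=\|\Delta\|/R$, we obtain
\begin{equation}\label{eq:hal}
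\LL V\leq-\psi(\|\Delta\|)+u_1\big(\psi(\|\Delta'\|)-\psi(\|\Delta\|)\big)+(b+2)\|u-\hat u\| .
\end{equation}
Hence \eqref{eq:JZ} holds with $\omega=0.99V$ and $\tilde q=(1+\frac1{100b})V$. The convexity and growth conditions of \cite[Definition 2.3]{JZ20} hold with $\ul\alpha=\psi$ and $\ol\alpha(s)=s$. Thus $\kappa=0.99$. Moreover, (A3) holds with $\alpha=1$, because $\psi$ is $1$-Lipschitz and $\sum_i\lambda_i\|r(\hat\phi)e_i\|=1$.

Inequality \eqref{eq:hal} holds for every $\delta>0$, with or without the jumps. Apply It\^o's formula and let $\delta\to0$. The mean distance $\mu(t)$ between two solutions of $\Sigma$, or of $\ol\Sigma$, then satisfies in integrated form
\[
\dot\mu(t)\leq-(1+\upsilon_1(t))\mu(t)+\upsilon_1(t)\mu(t-\tau)+(b+2)\|\upsilon-\hat\upsilon\|_\infty .
\]
Define $\nu>0$ by $\nu+b(\e^{\nu\tau}-1)=1$. Then $\e^{-\nu t}\|\zeta-\hat\zeta\|+(b+2)\|\upsilon-\hat\upsilon\|_\infty$ satisfies the reverse inequality, and it dominates $\mu$ by comparison on successive intervals of length $\tau$. So we may take $\beta(s,t)=\e^{-\nu t}s$ and $\gamma(s)=(b+2)s$.

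\emph{The run.} Let $\zeta=\zeta_s\equiv0$, which matches the zero word. Every output of the abstraction has first coordinate zero. Apply the input $(0,0)$ on $[0,2)$, followed by $200$ cycles, each consisting of one period of $(0,2)$ and one period of $(b,2)$. Thus $T_dh=6$. All jumps are upward, and $x\geq0$ throughout. By the law of large numbers for $P^1/\rho$ and Gronwall's inequality, $x(2)\to1-\e^{-2}>0.86$ in probability as $\rho\to\infty$.

Suppose that a cycle starts with $x\geq x_*$, where $0<x_*\leq1$, and measure time from its start. In the first period the drift is $-x$ for $x\in[0,2]$, so $x(t)\geq x_*\e^{-t}$. In the second period the drift is $-(1+b)x+b\pi(x(t-\tau))$. There, a lower bound $x'\leq1$ on the delayed value during a time $d/2$ yields $x\geq\vartheta x'$ at the end of that time, where $\vartheta:=\frac b{1+b}(1-\e^{-bd/2})$. From $x\geq\e^{-2d}x_*$ on $[d,2d]$ we get $x\geq\vartheta\e^{-2d}x_*$ on $[h+d/2,h+d]$, and then $x(2h)\geq\vartheta^2\e^{-2d}x_*$.

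Choose $b$ so that $0.86\,\e^{-0.04}\vartheta^{400}\geq0.8$. On the event $\{x(2)\geq0.86\}$, every cycle then starts with $x\geq0.8$. From the second cycle on, $\chi(z)=1$. A jump of $P^2$ in the first period of any of these $199$ cycles therefore gives $x\geq1.05\,\e^{-h}>1.03$ at the end of that period. The probability of no such jump is $\e^{-7.96}$. Hence, for large $\rho$ and every output-run $Y$,
\[
\PP\Big\{\max_{0\leq k\leq T_d}\|\xi(kh)-Y(k)\|\geq1.03\Big\}>1-\e^{-7}.
\]
Take $\epsilon=1.02$, and take $\varepsilon$ and $\eta$ with $\varepsilon+\gamma(\eta)\leq0.01$. Then $\ul\alpha(\epsilon)\geq1.019>\alpha/\kappa$, and the bound in \eqref{eq:main} is less than $1-\e^{-6}$. So \eqref{eq:main} fails.

It remains to arrange \eqref{eq:prec}. Slow time down by a factor $A$, that is, multiply $h$ and $\tau$ by $A$ and divide the drift and the Poisson rates by $A$. This divides $\alpha$, $\kappa$, and $\nu$ by $A$, and it changes neither side of \eqref{eq:main}. Now $\tilde\beta(\varepsilon,Ah)=(\e^{-Ad}+\e^{-\nu d})\varepsilon<\varepsilon$ for large $A$, so \eqref{eq:prec} holds for large $N$.

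\begin{remark}\label{rem:standing}
Smoothness on the diagonal cannot be dropped. For $\mathrm d\xi=(\upsilon-\xi)\dd t+\mathrm dW$, the function $V=|x-\hat x|$ satisfies (A3) off the diagonal with $\alpha=0$, although $\xi\neq\ol\xi$.

Also, (A4) does not follow from (A1)--(A3). Let $\operatorname{sat}$ be the projection onto $[-1,1]$, and consider $\mathrm d\xi=(\upsilon-\xi+2\operatorname{sat}\xi)\dd t-\operatorname{sat}\xi\dd P$ with rate $4$, $\U=[0,1]$, and $V=\psi(|x-\hat x|)$. Write $\operatorname{sat}x-\operatorname{sat}\hat x=k(x-\hat x)$ with $k\in[0,1]$. For equal inputs, convexity and $\psi(s)\leq s\psi'(s)\leq2\psi(s)$ give $\LL V\leq-V+4kV-4kV=-V$. Condition (A3) holds with $\alpha=4$. Yet for $\upsilon\equiv0$ the noise-free system has the three equilibria $0$ and $\pm2$.
\end{remark}

\end{document}
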